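# How few measurements can sure independence screening use?

Claude

*Autonomous unpublished manuscript*

## Summary

Aggressive betting recovers a sparse signal of length $p$ from $n$ noiseless measurements by keeping the $n$ largest marginal correlations and solving a square system. We ask how small $n$ can be when the law of the sensing matrix is arbitrary. Consider signals with at most $s$ nonzero entries and energy at most $K$ times the smallest squared nonzero entry. Suppose that $(\log p)^4\ll s\leqslant K$ and $s\leqslant n\leqslant p^{1-\gamma}$ for a fixed $\gamma>0$. We prove that recovering each such signal with probability tending to one requires

$$\frac{n}{2K\{\log^{1/2}(p/n)+\log^{1/2}s\}^2}+\frac{n^2}{ps}\geqslant 1-o(1).$$

The bound is sharp when either term dominates, and in all cases when $s^3=o(p)$. Thus Gaussian matrices are optimal, constant included, when $K\log p\ll(ps)^{1/2}$, while matrices with nearly parallel columns need only about $(ps)^{1/2}$ measurements however large $K$ is. A version of the bound holds for arbitrary linear scores, other list sizes and Gaussian noise.

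*Some key words:* Change of measure; Compressed sensing; Dynamic range; Minimax lower bound; Sure independence screening; Welch bound.

## 1. Introduction

Suppose that $y=\Phi x$ is observed, where $\Phi$ is an $n\times p$ sensing matrix with columns $\phi_j$, and the support $T=\{j:x_j\neq0\}$ has at most $s$ elements. A generic matrix with $2s$ rows determines $x$, but simple decoders need more rows. Among the simplest are those based on sure independence screening (Fan & Lv, 2008), which ranks the indices by the moduli of the marginal correlations $\omega=\Phi^{\mathrm T}y$.

Xue & Zou (2011) observed that the ranking need not identify $T$. It is enough that the set $\mathcal M$ of the first $n$ indices contains $T$, because an invertible $\Phi_{\mathcal M}$ then gives $x_{\mathcal M}=\Phi_{\mathcal M}^{-1}y$. They called this procedure aggressive betting. For matrices with independent sub-Gaussian entries, their guarantee requires $n$ of order $\rho^{-1}s\log p$, where $\rho$ is the ratio of the smallest to the average squared nonzero entry. Their constant for Gaussian matrices is about 10.

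In compressed sensing the matrix is chosen by the experimenter. Its entries need not be independent, its columns need not have equal lengths, and a list of length $n$ leaves room for many false selections. Could a matrix that exploits these freedoms remove the logarithm, the factor $\rho^{-1}$, or part of the constant? An information-theoretic bound valid for all decoders cannot decide this, since $2s$ measurements carry enough information.

We answer the question when $s\gg(\log p)^4$ and $n$ is polynomially smaller than $p$. When $\rho^{-1}s\log p\ll(ps)^{1/2}$, no matrix improves on the Gaussian one even by a constant factor. When $\rho^{-1}s\log p\gg(ps)^{1/2}$, both the logarithm and $\rho$ disappear, and the optimal number of measurements is asymptotically $(ps)^{1/2}$. The second regime exists because the list grows with the number of measurements.

Section 2 treats aggressive betting, and §3 treats general linear scores and noise. The proofs are in the Appendix.

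## 2. The limits of aggressive betting

### 2·1. Theoretical results

Write $\|\cdot\|$ for the Euclidean norm and define

$$\mathcal X(s,K)=\{x\in\mathbb R^p:\ |T|\leqslant s,\ \min_{j\in T}|x_j|\geqslant1,\ \|x\|^2\leqslant K\}.$$

After rescaling, a signal with $s$ nonzero entries and ratio $\rho$ belongs to $\mathcal X(s,s/\rho)$. The probability bound of Xue & Zou (2011) depends on the signal only through $s$ and $s/\rho$, and is uniform over this class.

All parameters may vary with $p$, and limits are taken as $p\to\infty$. Let $L$ be the number of indices retained, with ties resolved in favour of the smaller index, and put

$$\ell=\{\log^{1/2}(p/L)+\log^{1/2}s\}^2 .$$

**Condition 1.** For a fixed $\gamma\in(0,1)$, we have $(\log p)^4=o(s)$, $s\leqslant K$ and $s\leqslant L\leqslant p^{1-\gamma}$.

**Definition 1.** *Aggressive betting is consistent for a sequence of random matrices $\Phi$ if its probability of returning $x$ tends to one, uniformly over $x\in\mathcal X(s,K)$. The law of $\Phi$ is arbitrary, and may depend on $(n,p,s,K)$ but not on $x$.*

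**Theorem 1.** *Assume Condition 1 with $L=n$, and let*

$$\Gamma_1=\frac{n}{2K\ell},\qquad \Gamma_2=\frac{n^2}{ps}.$$

(i) *If aggressive betting is consistent for some sequence of random matrices, then $\liminf(\Gamma_1+\Gamma_2)\geqslant1$.*

(ii) *It is consistent for Gaussian matrices if $\liminf\Gamma_1>1$.*

(iii) *It is consistent for suitable random matrices if $\liminf\Gamma_2>1$, or if $\liminf(\Gamma_1+\Gamma_2)>1$ and $s^3=o(p)$.*

For example, let $s=p^{0.2}$. If $K=p^{0.4}$, the optimal number of measurements is about $2.99K\log p$. For every $K\geqslant p^{0.6}$ it is asymptotically $p^{0.6}$.

The constant is left undetermined only when $\Gamma_1$ and $\Gamma_2$ are comparable and $s^3$ is not $o(p)$. There the necessary and sufficient values of $n$ differ by a factor of at most $1.62$, since multiplying $n$ by this factor makes one of the two terms exceed one.

Part (ii) is a routine extension of known results. Fletcher et al. (2009; 2011, equation (14)) gave the corresponding sufficient condition for exact support recovery with Gaussian matrices, with $p-s$ in place of $p/n$. Boundaries of similar form appear in Genovese et al. (2012) and Gao & Stoev (2018). Ahmed & Bajwa (2017), Ivanitskiy et al. (2026) and Vompa (2026) give further sufficient conditions, and Wang et al. (2015) characterize when a given linear screening matrix is strongly consistent. Our contribution is the optimization over all matrices in parts (i) and (iii).

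We know of three related lower bounds that hold for all matrices. Garg et al. (2026) proved a nearly quadratic bound in $s$ for linear decoders that must work for every sparse signal simultaneously, which is a stronger demand than Definition 1. The bound of Welch (1974), in the form used by Borobia et al. (2026), controls the mean squared interference between coordinates. It does not control a ranking, because the mean square may be carried by rare large entries. Finally, the channel-capacity argument of Price & Woodruff (2011) applies to every decoder, but it uses signals with a dense tail and holds up to constants. To our knowledge, no previous result shows that even the order $K\log p$ is necessary for all matrices in the present setting.

The lower bound uses signals of several shapes, some with far fewer than $s$ nonzero entries. We do not claim it for the smaller class of signals with exactly $s$ nonzero entries of equal modulus.

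### 2·2. Matrices that improve on the Gaussian ensemble

Divide the columns into $q$ groups of nearly equal size, and make the columns in a group parallel. An active index then brings its whole group into the list. This takes about $sp/q$ places, which is affordable once $q$ exceeds $ps/L$.

If $n$ exceeds $ps/L$, the groups can have orthogonal directions. There is then no interference between groups, and the dynamic range is irrelevant. For $L=n$ this gives the threshold $(ps)^{1/2}$. The construction is a single hash table, as in Charikar et al. (2004), with continuous weights to prevent cancellation.

If $n<q$, we take the group directions from a random matrix with orthogonal rows. The interference variance falls from $K/n$ to $K(1/n-1/q)$, which produces the sum $\Gamma_1+\Gamma_2$.

In both cases a small perturbation makes $\Phi_{\mathcal M}$ invertible. The resulting systems are ill conditioned, so these matrices mark the limit of the method in exact arithmetic and are not practical recommendations.

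## 3. Linear screening with noisy measurements

Now let $y=\Phi x+e$, where $e\sim N(0,\sigma^2I)$ and $\sigma\geqslant0$. A *linear screening scheme* is a random pair $(\Phi,\Psi)$ of $n\times p$ matrices, independent of $e$. It retains the $L$ indices at which $\omega=\Psi^{\mathrm T}y$ is largest in modulus. When $\sigma>0$ we impose the normalization $E\|\Phi\|_F^2\leqslant p$. The scheme is *consistent* if the list contains $T$ with probability tending to one, uniformly over $\mathcal X(s,K)$.

Put $c=1$ if $\Psi^{\mathrm T}\Phi$ is almost surely symmetric, and $c=2$ otherwise. The symmetric case includes marginal correlations and the projection rule $\Psi=(\Phi\Phi^{\mathrm T})^{-1}\Phi$ of Wang & Leng (2016).

**Theorem 2.** *Under Condition 1, every consistent linear screening scheme satisfies, for each $\delta\in(0,1)$ and all large $p$,*

$$K\left(\frac{1-\delta}{n}-\frac{cL}{ps}\right)_++\sigma^2\leqslant\frac{1+\delta}{2\ell}.\tag{1}$$

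**Theorem 3.** *Assume Condition 1, $s=o(L)$ and $n\leqslant p$, and fix $\delta\in(0,1)$. A consistent scheme exists in each of the following cases:*

(a) *$K/n+\sigma^2\leqslant(1-\delta)/(2\ell)$, with $\Psi=\Phi$ having independent $N(0,1/n)$ entries;*

(b) *$sL=o(p)$ and $K\{1/n-(1-\delta)L/(ps)\}_++\sigma^2\leqslant(1-\delta)/(2\ell)$, with $\Psi=\Phi$;*

(c) *$\sigma=0$ and $n\geqslant(1+\delta)ps/L$, with $\Psi=\Phi$;*

(d) *$\sigma=0$ and $n\geqslant(1+\delta)ps/(2L)$, with $\Psi\neq\Phi$.*

Let $\kappa=n\sigma^2/K$ be the noise-to-signal ratio at full energy. For Gaussian matrices, Xue & Zou (2011) obtained the sufficient rate $(8\kappa+10)K\log p$. When $s=o(L)$ and $nL=o(ps)$, Theorems 2 and 3 locate the exact boundary at $n=2(1+\kappa)K\ell$, and no change of matrix or of linear scores can move it. In the noiseless regime $ps/L=o(K\log p)$, by contrast, asymmetric scores save exactly a factor of two. Both values of $c$ are therefore sharp.

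The proof of Theorem 2 has three steps. First, signals of different amplitudes show that $G=\Psi^{\mathrm T}\Phi$ has few large entries. Secondly, the low rank of $G$ yields short vectors that move one score while leaving almost all the others nearly fixed. Thirdly, we realize these moves by tilting the law of a sparse random signal. If (1) failed, the tilts would be so cheap that too many indices would receive an extreme rank. Combining a rank bound with a Turán-type argument, as in Lemma 1, is an idea also used by Garg et al. (2026).

## Appendix

### A·1. Two elementary lemmas

The first lemma joins the trace proof of Welch's bound to the weight-shifting argument of Motzkin & Straus (1965).

**Lemma 1.** *If a real $N\times N$ matrix $A$ has unit diagonal and rank at most $n$, then*

$$\sum_{j,k}\min\{(A_{jk}^2+A_{kj}^2)/2,\,1\}\geqslant N^2/n.$$

*Proof.* Let $B_{jk}$ be the summand. Among probability vectors minimizing $\pi^{\mathrm T}B\pi$, choose one with smallest support. Suppose that $B_{jk}=1$ for distinct $j,k$ in the support. The objective is then affine under transfer of mass between $j$ and $k$, so one of them could be removed, a contradiction.

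Hence $\pi^{\mathrm T}B\pi=\|C\|_F^2$, where $C_{jk}=(\pi_j\pi_k)^{1/2}A_{jk}$. Since $1=(\operatorname{tr}C)^2\leqslant n\|C\|_F^2$, the minimum is at least $1/n$. Now evaluate the objective at the uniform vector. □

**Lemma 2.** *Suppose that $J$ is among the first $L$ indices in the rankings of both $u+v$ and $u-v$. Then at most $2L$ indices satisfy $|u_j|>\max(|u_J|,|v_J|)$. If $|u_J|\geqslant|v_J|$, then $J$ is among the first $2L$ indices in the ranking of $u$.*

*Proof.* For every $j$, the average of $|u_j+v_j|$ and $|u_j-v_j|$ is $\max(|u_j|,|v_j|)$. An index counted in the first assertion, or preceding $J$ in the second, therefore precedes $J$ in one of the two given rankings. □

### A·2. Reductions, and the large entries of $G$

In §§A·2–A·4 we consider a consistent scheme and fix $\epsilon\in(0,1/5)$. Constants may depend on $\epsilon$ and $\gamma$. High probability means probability tending to one, and the size of an entry means its modulus. Let $b_k$ be the $k$th standard basis vector, and put

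$$\lambda=\log p,\qquad\zeta=\lambda^{-1/8},\qquad\alpha=L/p,\qquad\ell_1=\log(p/L),\qquad\ell_2=\log s .$$

Then $\alpha\leqslant p^{-\gamma}$ and $\gamma\lambda\leqslant\ell_1\leqslant\ell\leqslant4\lambda$. It suffices to treat $n\geqslant s$. Indeed, a scheme with $n<s$ can be padded with zero rows to have $n=s$, and (1) then fails for large $p$.

A *configuration of mean $r$* is a Poisson process on $\{1,\ldots,p\}\times\{-1,1\}$ with mean $r/(2p)$ at each site. Let $\xi(r)$ be the sum of $\varsigma b_k$ over its points $(k,\varsigma)$. The variable $\|\xi(r)\|^2$ has mean $r$ and variance $r+2r^2/p$. Define

$$a(r)=\lfloor\{(1-\epsilon)K/r\}^{1/2}\rfloor .$$

Let $m=\lceil2/\gamma\rceil$, and let $r_0,\ldots,r_m$ be the geometric progression from $r_0=\log\lambda$ to $r_m=(1-\epsilon)s$. Its ratio is at most $p^{\gamma/2}$. Put $\eta_i=4/a(r_i)$ and $\eta=\eta_0$, so that $\eta^2=O(r_0/K)$ and $\eta=o(\zeta)$.

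We use the random signals

$$a(r)\xi(r)\pm b_J\quad(r=r_0,\ldots,r_m,\ s/\lambda),\qquad X+Y,\tag{A1}$$

where $J$ is uniform, $X=a(\lambda^4)\xi(\lambda^4)$, $Y=\xi(s/\lambda)$, and all ingredients are independent. Each signal has integer entries and, by Chebyshev's inequality, belongs to $\mathcal X(s,K)$ with high probability.

There are boundedly many laws in (A1). By Markov's inequality we can therefore fix a realization of $(\Phi,\Psi)$ for which screening succeeds with high probability under each of them, and for which $\|\Phi\|_F^2\leqslant(1+\epsilon)p$ if $\sigma>0$. From now on $G=\Psi^{\mathrm T}\Phi$ is deterministic. Changing signs of columns of $\Psi$, we assume that $g_j=G_{jj}\geqslant0$. If $c=1$, we still have $|G_{jk}|=|G_{kj}|$.

**Lemma 3.** *After rescaling $\Psi$, there is an index set $V$ with $|V|\geqslant\{1-\epsilon-o(1)\}p$ and the following properties, where $G_V$ is the principal submatrix on $V$.*

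(a) *We have $g_j\geqslant1$ on $V$, and $\max_{j\in V}\operatorname{pr}\{|(GY)_j|>\zeta\}\to0$.*

(b) *Each row and column of $G_V$ has at most $L$ entries larger than $\eta$. Each column has at most $p/s$ entries larger than $\zeta$.*

(c) *At most $\{1+o(1)\}pL/r_m$ entries of $G_V$ are larger than $\eta_m$. Its entries with size in $(\eta,\eta_m]$ have sum of squares $O(p^{2-\gamma/2}/K)$.*

*Proof.* Let $D$ consist of the $\lceil\epsilon p\rceil$ indices with smallest $g_j$. Condition on $J\in D$ in (A1), which multiplies failure probabilities by at most $1/\epsilon$. Fix one of the values of $r$, and put

$$u=a(r)G\xi(r)+\Psi^{\mathrm T}e,\qquad\omega=u+Gb_J.$$

With high probability $\xi_J(r)=0$, both signs lead to success, and $J$ is not among the first $2L$ indices for $u$. The last statement holds because $J$ is independent of $u$. Lemma 2 then gives $|u_J|<g_J$.

In particular $\max_Dg_j>0$. Rescale so that this maximum is one; then $g_j\geqslant1$ outside $D$. With high probability $|\omega_J|<2$ and $J$ is in the list, so

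$$Z=\{j:|\omega_j|>2\}$$

has at most $L$ elements. Thus $E|Z|=o(p)$. There are therefore $\pi_p\to0$ and a set $R$ of $p-o(p)$ indices such that $\operatorname{pr}(j\in Z)\leqslant\pi_p$ for $j\in R$.

Take first $r=s/\lambda$. The symmetry of $\xi(r)$ gives $\operatorname{pr}\{a(r)|(GY)_j|>2\}\leqslant2\pi_p$ on $R$. Since $2/a(r)\leqslant\zeta$, this gives (a) on $R\setminus D$.

Now take $r=r_i$. Let $N_k=\{j\in R:|G_{jk}|>\eta_i\}$, and say that a point at $k$ *hits* the indices in $N_k$. Given the positions of the points, their signs are independent and uniform. Reversing the sign of a point that hits $j$ changes $\omega_j$ by more than 8. Hence each $j\in R$ is hit with probability at most $2\pi_p$.

Put $h=\lceil Lr^{-1/2}\rceil$, and choose $N_k'\subseteq N_k$ of size $\min(|N_k|,h)$. Let $S$ count the pairs consisting of a point, at $k$ say, and an index $j\in N_k'$. Then

$$ES=(r/p)\sum_k|N_k'|,\qquad\operatorname{var}S\leqslant h\,ES .$$

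Call a pair good if, after deletion of its point, $j$ is neither hit nor in $Z$. Good pairs have distinct indices $j$. These all lie in $Z$, because restoring the point changes $\omega_j$ by more than 4. By the Mecke formula (Last & Penrose, 2017, Theorem 4.1), the expected number of other pairs is

$$(r/p)\sum_k\sum_{j\in N'_k}\operatorname{pr}(j\text{ is hit or }j\in Z)\leqslant3\pi_pES .$$

Thus $S\leqslant L+o(ES)$ with high probability. Since $h=o(L)$, Chebyshev's inequality forces $ES\leqslant\{1+o(1)\}L$.

It follows that only $O(pr^{-1/2})=o(p)$ columns have $|N_k|>h$. For each $r$, delete these indices and those outside $R$, and delete $D$ as well. For every $i$, the remaining principal submatrix has at most $\{1+o(1)\}pL/r_i$ entries larger than $\eta_i$. The sum of squares in (c) is at most

$$\sum_{i<m}2\eta_{i+1}^2pL/r_i=O(p^{2+\gamma/2}\alpha/K)=O(p^{2-\gamma/2}/K).$$

Finally, this submatrix has $o(pL)$ entries larger than $\eta$ and, by (c), $o(p^2/s)$ entries larger than $\zeta$. Deleting a further $o(p)$ indices gives (b). □

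### A·3. Vectors that move a single score

Let $H$ be obtained from $G_V$ by replacing the entries larger than $\eta$ by zero. Vectors indexed by $V$ are extended by zero when necessary.

**Lemma 4.** *There are $W\subseteq V$ and vectors $w_J\in\mathbb R^V$ $(J\in W)$ such that $(Hw_J)_J=g_J$, and $|(Hw_J)_j|\leqslant\zeta$ for all but $\lambda^{14}\min(L,p/s)$ indices $j\in V$. Moreover, put $v_J=(p\|w_J\|^2)^{-1}$ on $W$ and $v_J=0$ elsewhere. Whenever $V'\subseteq V$ and $|V\setminus V'|=o(p)$,*

$$\frac1p\sum_{J\in V'}v_J\geqslant\left\{\frac{1-3\epsilon}{n}-(1+2\epsilon)\frac{cL}{ps}\right\}_+-o\left(\frac1{\lambda K}\right).\tag{A2}$$

*Proof.* If $n>p$ or $n>\lambda^2K$, take $W$ empty. Otherwise $s\leqslant n\leqslant\min(p,\lambda^2K)$, and there are two cases.

*Case 1: $n\alpha\leqslant\lambda^{-8}$.* Put $\theta=\lambda^2n/p$, so that $\theta L\leqslant\lambda^{-6}$. Form $S\subseteq V$ by including each index independently with probability $\theta$. For $J\in V$, let $P$ be the orthogonal projection onto the row space of the submatrix of $G_V$ with columns $S\cup\{J\}$, and put $h_J=P_{JJ}$. This variable depends only on $S\setminus\{J\}$, so

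$$\theta\sum_{J\in V}Eh_J=E\sum_{J\in S}h_J\leqslant n.$$

Hence $W=\{J\in V:Eh_J\leqslant1/\lambda\}$ omits at most $p/\lambda$ indices of $V$.

For $J\in W$, let $F$ be the event that $h_J\leqslant\lambda^{-1/2}$ and $|G_{Jk}|\leqslant\eta$ for all $k\in S\setminus\{J\}$. Then $\operatorname{pr}(F)\geqslant1-\lambda^{-1/2}-\lambda^{-6}$. On $F$, put $z_k=P_{kJ}/(1-h_J)$ for $k\in S\setminus\{J\}$, and $z_k=0$ otherwise. The submatrix is unchanged by right multiplication by $P$, and $\sum_kP_{kJ}^2=h_J$. Therefore

$$G_Vz=G_Vb_J,\qquad\|z\|^2=h_J/(1-h_J)\leqslant1.$$

Define $w_J=E(z\mid F)$. Then $(Hw_J)_J=g_J$.

Consider a row $j$ with $|G_{jJ}|\leqslant\eta$. We have $(Hz)_j=G_{jJ}$ unless $S$ contains some $k$ with $|G_{jk}|>\eta$, an event of probability at most $\theta L$. In all cases $|(Hz)_j|\leqslant\eta|S|^{1/2}$. By the Cauchy–Schwarz inequality,

$$|(Hw_J)_j|\leqslant\eta+2\eta(\theta L\cdot\theta p)^{1/2}=\eta+O(r_0^{1/2}/\lambda)\leqslant\zeta .$$

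There are at most $L$ other rows, and $L\leqslant p/n\leqslant p/s$.

Since $z_k=0$ unless $k\in S$, the same inequality gives $\|w_J\|^2\leqslant\{1+o(1)\}\theta Eh_J$. Thus $\sum_Wv_J^{-1}\leqslant\{1+o(1)\}pn$. Consequently $\sum_{V'}v_J\geqslant\{1-o(1)\}|V'\cap W|^2/(pn)$, which implies (A2).

*Case 2: $n\alpha>\lambda^{-8}$.* Put $d=\lceil n/\lambda^3\rceil$, so that $d=o(n)$ and $d=O(K/\lambda)$. Let $\Pi$ project onto the span of the first $d$ right singular vectors of $H$. The matrix $H'=H(I-\Pi)$ has squared operator norm at most $p^2\eta^2/d$. Write $H'_J$ for its $J$th row, regarded as a vector, and define

$$W=\{J\in V:\|H'_J\|^2/g_J^2\geqslant p/(\lambda^2K)\},\qquad w_J=g_JH'_J/\|H'_J\|^2 .$$

Then $Hw_J=H'w_J$, so $(Hw_J)_J=g_J$ and $\|Hw_J\|^2\leqslant p\eta^2\lambda^2K/d$. The number of coordinates of $Hw_J$ larger than $\zeta$ is therefore at most $\lambda^6p/n\leqslant\lambda^{14}\min(L,p/s)$.

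The matrix $G_V-H\Pi$ has rank at most $n+d$. Also,

$$\sum_j(H\Pi)_{jj}^2\leqslant p\eta^2\sum_j\Pi_{jj}=O(pr_0/\lambda).$$

After removing $o(p)$ indices from $V'$, its $j$th diagonal entry is thus at least $(1-\zeta)g_j$. Restrict it to the remaining indices, divide each row by its diagonal entry, and apply Lemma 1.

By Lemma 3(c), the ordered pairs with $\max(|G_{jk}|,|G_{kj}|)>\eta_m$ contribute at most $\{c+o(1)\}pL/r_m$. On the other pairs, $G_V-H\Pi=H'+H^\circ$, where $H^\circ$ consists of the entries of $G_V$ with size in $(\eta,\eta_m]$. Since $\|H'\|_F\leqslant p\eta$ and $\|H^\circ\|_F^2=O(p^{2-\gamma/2}/K)$, we obtain

$$\frac{\{1-\epsilon-o(1)\}^2p^2}{n+d}\leqslant\{1+o(1)\}\left(\frac{cpL}{r_m}+\sum_{J\in V'}\frac{\|H'_J\|^2}{g_J^2}\right)+o\left(\frac{p^2}{\lambda K}\right).$$

The sum on the right is at most $p\sum_{V'}v_J+p^2/(\lambda^2K)$. This proves (A2). □

### A·4. The change of measure

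Put $\omega^0=GX+\Psi^{\mathrm T}e$ and $f_j=\big||\omega_j^0|-g_j\big|$. Thus $f_j$ is the modulus of the score that $j$ would receive if a unit coefficient of the unfavourable sign were added there. Let $M=\lceil p\lambda^2/s\rceil$, which is $o(p)$.

**Lemma 5.** *There is $\tau=\tau(X,e)\geqslant0$ such that, with high probability,*

$$\#\{j\in V:|\omega^0_j|>\tau+2\zeta\}\leqslant3L,\qquad\#\{j\in V:f_j<\tau\}\leqslant M.\tag{A3}$$

*Proof.* Let $U$ consist of the $M$ indices in $V$ with smallest $f_j$, and put $\tau=\max_Uf_j$. The second inequality is immediate.

Given $(X,e)$, choose $J$ uniformly from $U$, independently of $Y$. Add a point at $J$, with a uniform sign, to the configuration defining $Y$. The new law has density $N/EN$ with respect to the old one, where $N$ is the number of points located in $U$. This is a Poisson variable with mean at least $\lambda$, so the total variation distance is at most $\lambda^{-1/2}$.

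Since $Y$ is symmetric, all four signals $X\pm b_J\pm Y$ are therefore screened successfully, with the same noise $e$, with high probability. With high probability we also have $Y_J=0$ and, by Lemma 3(a), $|(GY)_J|\leqslant\zeta$. As $X_J$ is a multiple of $a(\lambda^4)\geqslant2$, the index $J$ then belongs to all four supports.

Choose the sign $\varsigma$ for which $|\omega_J^0+\varsigma g_J|=f_J$. Apply Lemma 2 with $u=\omega^0+\varsigma Gb_J$ and $v=GY$. At most $2L$ indices have $|u_j|>\tau+\zeta$. By Lemma 3(b), at most $L$ indices in $V$ have $|G_{jJ}|>\zeta$. This proves the first inequality. □

**Lemma 6.** *For all but $o(p)$ indices $J\in V$,*

$$\Delta_J=Kv_J+\frac{\sigma^2}{\|\phi_J\|^2}\leqslant\frac{1}{2(1-\epsilon)^2\ell}.\tag{A4}$$

*Proof.* Note that $\phi_J\ne0$ because $g_J\geqslant1$. Suppose that, along a subsequence, (A4) fails for a positive fraction of the indices. Write $r=\lambda^4$ and $a=a(r)$, so that $ra^2=\{1-\epsilon-o(1)\}K$. Let $P_0$ be the joint law of $e$ and the configuration defining $X$.

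*Step 1: choice of $J$.* Call $j\in V$ *clean* if the configuration has no point at any $k\in V$ with $|G_{jk}|>\eta$. Put $M_i=\lceil\lambda^{15}p\exp(-\ell_i)\rceil$ for $i=1,2$. Let $A_1$ consist of the $M_1$ clean indices with largest $|\omega_j^0|$, and let $A_2$ consist of the $M_2$ clean indices with smallest $f_j$. If there are too few clean indices, take all of them.

Since $|A_i|\leqslant M_i$, all but $2p/\lambda$ indices satisfy

$$P_0(J\in A_i)\leqslant2\lambda^{16}\exp(-\ell_i)\quad(i=1,2).\tag{A5}$$

By averaging (A3), we can fix an index $J$ that violates (A4), satisfies (A5), and has $|\omega_J^0|\leqslant\tau+2\zeta$ and $f_J\geqslant\tau$ with high probability. Since $g_J\geqslant1$, the last two inequalities imply that

$$|\omega_J^0|\leqslant g_J-\tau.\tag{A6}$$

*Step 2: tilted laws.* Put $\mu=Kv_J/\Delta_J$ and $w=\mu w_J$, with $w=0$ if $J\notin W$. Then $p\|w\|^2=\mu K/\Delta_J\leqslant2K\ell$. For $|t|\leqslant2$, define $\chi_k$ by

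$$(ra/p)\sinh\chi_k=tw_k .$$

Under $P_t$, let the configuration have mean $r\exp(\varsigma\chi_k)/(2p)$ at $(k,\varsigma)$, and let the noise be shifted by $t(1-\mu)\phi_J$. If $\sigma=0$, then $\mu=1$ and there is no shift.

The configuration contributes $\sum_k\{\chi_k\xi_k-(r/p)(\cosh\chi_k-1)\}$ to $\log(dP_t/dP_0)$. Under $P_t$, this sum has mean and variance

$$\frac rp\sum_k(\chi_k\sinh\chi_k-\cosh\chi_k+1),\qquad\frac rp\sum_k\chi_k^2\cosh\chi_k .$$

The summands are at most $\frac12\sinh^2\chi_k$ and $2\sinh^2\chi_k$, respectively. The noise contributes mean $t^2(1-\mu)/(2\Delta_J)$, and a variance twice as large. The log likelihood ratio therefore has variance $O(\lambda)$ and mean at most

$$\frac{t^2}{2\Delta_J}\left(\frac{\mu K}{ra^2}+1-\mu\right)\leqslant\{1-\epsilon+o(1)\}t^2\ell .\tag{A7}$$

Put $\theta_i=(\ell_i/\ell)^{1/2}$, so that $\theta_1+\theta_2=1$ and $\theta_1\geqslant\gamma^{1/2}/2$. Fix $\beta\in(0,1/2)$ so small that $(1-\epsilon)(\theta_1+2\beta)^2\leqslant(1-2\epsilon/3)\theta_1^2$. Let $\mathcal T$ contain the two pairs $(i,t)=(1,\pm(\theta_1+2\beta))$. If $\theta_2>\beta$, let it also contain every $(2,t)$ with $t$ a multiple of $\beta/2$ and $|t|\leqslant\theta_2$.

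The size of $\mathcal T$ is bounded. For each of its pairs, $\ell_i\geqslant\beta^2\gamma\lambda$ and (A7) is at most $(1-\epsilon/2)\ell_i$. Chebyshev's inequality and (A5) give

$$P_t(J\in A_i)\leqslant\exp\{(1-\epsilon/2)\ell_i+\lambda^{2/3}\}\,P_0(J\in A_i)+o(1)\to0 .\tag{A8}$$

*Step 3: a coupling.* Realize each $P_t$ from one sample of $P_0$. Thin the points at sites whose mean decreases, add independent points at sites whose mean increases, and shift the noise. For each $t$, the removed points are independent of the resulting configuration and noise. Write $X^t$, $\omega^t$, $f_j^t$ and $A_i^t$ for the new quantities.

The coordinates of $X^t-X$ are independent. The $k$th is $a\operatorname{sign}(tw_k)$ times a Poisson variable of mean $|tw_k|/a$. Thus $\{H(X^t-X)\}_j$ is a compound Poisson variable with mean $t(Hw)_j$. Its jumps are at most $a\eta=O(r_0^{1/2}\lambda^{-2})$, and its variance is at most

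$$2a\eta^2\|w\|_1\leqslant2a\eta^2(2K\ell)^{1/2}=O(r_0\lambda^{-3/2}).$$

By Bernstein's inequality, a deviation larger than $\zeta$ has probability at most $2\exp(-C\lambda^{5/4}/r_0)=o(1/p)$, for some $C>0$. Hence, with high probability, every $j$ that is clean in both configurations satisfies

$$|\omega_j^t-\omega_j^0-t(Hw)_j-t(1-\mu)G_{jJ}|\leqslant\zeta.$$

The index $J$ is clean in both except with probability at most $r\alpha+2L^{1/2}\|w\|/a=o(1)$. Lemmas 3(b) and 4 now show that, with high probability,

$$|\omega_J^t-\omega_J^0-tg_J|\leqslant\zeta,\qquad|\omega_j^t-\omega_j^0|\leqslant3\zeta.\tag{A9}$$

The second inequality holds for all but $2\lambda^{14}\min(L,p/s)$ of the indices that are clean in both configurations.

Consider the indices that are clean in the new configuration and precede $J$ in the ordering defining $A_i^t$. This set is independent of the removed points. Each of its members fails to be clean in the old configuration with conditional probability at most $r\alpha$. By Markov's inequality, with high probability at least half of its members are clean in both.

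*Step 4: the contradiction.* Work on the high probability event on which (A3), (A6) and the conclusions of Step 3 hold for all pairs in $\mathcal T$.

Suppose first that $\tau\leqslant(\theta_1+\beta)g_J$. Take $|t|=\theta_1+2\beta$ with $t\omega_J^0\geqslant0$. Then $|\omega_J^t|\geqslant\tau+\beta-\zeta$. An index that precedes $J$ and satisfies the second inequality of (A9) has

$$|\omega_j^0|\geqslant\tau+\beta-4\zeta>\tau+2\zeta .$$

By (A3) and Step 3, at most $2(3+2\lambda^{14})L<M_1$ clean indices precede $J$. Hence $J\in A_1^t$.

Suppose instead that $\tau>(\theta_1+\beta)g_J$. By (A6), $\theta_2>\beta$ and $|\omega_J^0|<(\theta_2-\beta)g_J$. Choose $(2,t)\in\mathcal T$ such that

$$(\theta_2-\beta/2)g_J\leqslant|\omega_J^0+tg_J|\leqslant\theta_2g_J .$$

Then $f_J^t\leqslant(\theta_1+\beta/2)g_J+\zeta<\tau-\beta/2+\zeta$. An index that precedes $J$ and satisfies the second inequality of (A9) has $f_j<\tau$. At most $2(M+2\lambda^{14}p/s)<M_2$ clean indices precede $J$, so $J\in A_2^t$.

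We conclude that $\sum_{\mathcal T}P_t(J\in A_i)\geqslant1-o(1)$, which contradicts (A8). □

*Proof of Theorem 2.* Let $V'$ be the set on which (A4) holds. If $\sigma>0$, the Cauchy–Schwarz inequality gives

$$\frac1p\sum_{J\in V'}\|\phi_J\|^{-2}\geqslant\frac{|V'|^2}{p\|\Phi\|_F^2}\geqslant1-3\epsilon .$$

Sum (A4) over $V'$, and use (A2) and $(1-3\epsilon)/(1+2\epsilon)\geqslant1-5\epsilon$. The result is

$$K\left(\frac{1-5\epsilon}{n}-\frac{cL}{ps}\right)_++(1-3\epsilon)\sigma^2\leqslant\frac{1+o(1)}{2(1-\epsilon)^2\ell}.$$

Taking $\epsilon$ small in terms of $\delta$ proves (1). □

### A·5. The constructions

*Proof of Theorem 3.* Take any sequence of nonzero signals in $\mathcal X(s,K)$. In cases (a)–(c) we prove slightly more than consistency: with high probability,

$$\#\{j:|\omega_j|\geqslant\min_{i\in T}|\omega_i|-p^{-3}\}\leqslant L.\tag{A10}$$

We begin with a calculation common to (a) and (b). Let $F$ be an $n\times q$ matrix, with $q\to\infty$, whose law is invariant under right multiplication by orthogonal matrices. For a signal $x\in\mathbb R^q$ satisfying the same constraints, put

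$$u=x/\|x\|,\qquad\omega=F^{\mathrm T}(Fx+e),\qquad A=u^{\mathrm T}\omega,\qquad B=\|\omega-Au\| .$$

Suppose that

$$A/\|x\|=1+o_{\rm p}(1),\qquad B^2/q\leqslant\{1-\delta+o_{\rm p}(1)\}/(2\ell).\tag{A11}$$

By invariance, the direction of $\omega-Au$ can be represented as that of $(I-uu^{\mathrm T})Z$, with $Z$ standard normal. Hence $\omega=A'x+B'Z$, where $A'=1+o_{\rm p}(1)$, $B'\geqslant0$ and $B'(2\ell)^{1/2}\leqslant1-\delta/2+o_{\rm p}(1)$.

By the normal tail bound, $\max_T|Z_i|\leqslant(2\ell_2)^{1/2}$ with high probability, and only $o_{\rm p}(q\alpha)$ indices have $|Z_j|>(2\ell_1)^{1/2}$. The two thresholds sum to $(2\ell)^{1/2}$. The count in (A10), computed for $F$, is therefore at most $s+o_{\rm p}(q\alpha)$.

(a) Take $F=\Phi$ and $q=p$. Here $A=\|x\|\|\Phi u\|^2+(\Phi u)^{\mathrm T}e$. Given $y$, the variable $nB^2/\|y\|^2$ is chi-squared with $p-1$ degrees of freedom. Also $y\sim N\{0,(\|x\|^2/n+\sigma^2)I\}$. Since $n\to\infty$ and $\sigma\to0$, (A11) holds, and the count is $s+o_{\rm p}(L)$.

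(b) Put $q=n$ if $n\geqslant(1+\delta/3)ps/L$, and $q=\lceil(1+2\delta/3)ps/L\rceil$ otherwise. Then $q\leqslant p$ and

$$1/n-1/q\leqslant\{1/n-(1-\delta)L/(ps)\}_+ .$$

Let $F=(q/n)^{1/2}Q$, where $Q$ is uniform among $n\times q$ matrices with orthonormal rows. If $q=n$, then $h=\|Qu\|^2$ equals one. Otherwise $h$ has a beta distribution whose parameters $n/2$ and $(q-n)/2$ both diverge. Direct calculation gives $A=(q/n)h\|x\|+O_{\rm p}(\sigma)$ and

$$B^2\leqslant(q/n)^2\|x\|^2h(1-h)+2(q/n)^{3/2}\|x\|(1-h)(Qu)^{\mathrm T}e+(q/n)\|e\|^2 .$$

The middle term is $O_{\rm p}(n^{-1/2})$ times the sum of the other two. Thus $B^2/q\leqslant\{1+o_{\rm p}(1)\}\{K(1/n-1/q)+\sigma^2\}$, and (A11) holds.

Independently, partition the $p$ indices at random into $q$ groups of size at most $\lceil p/q\rceil$. Give each index in group $k$ the $k$th column of $F$, so that $E\|\Phi\|_F^2=p$. Two elements of $T$ share a group with probability $O(s^2/q)=O(sL/p)=o(1)$. If none do, the count in (A10) is at most

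$$\{s+o_{\rm p}(q\alpha)\}\lceil p/q\rceil\leqslant L/(1+\delta/3)+o_{\rm p}(L).$$

(c) Partition the indices into $n$ groups of size at most $\lceil p/n\rceil$, and let $k(j)$ be the group of $j$. Put $\phi_j=z_jb_{k(j)}\in\mathbb R^n$, with independent standard normal $z_j$. At most $s\lceil p/n\rceil\leqslant L$ scores are nonzero.

For $i\in T$, the score $\omega_i$ is a product of two centred normal variables, each of variance at least one. Hence $\min_T|\omega_i|\geqslant p^{-2}$ with probability at least $1-2s/p$, and (A10) follows.

(d) Put $h=\lceil p/n\rceil$, and place the indices in an $n\times h$ array by a uniformly random injection $j\mapsto(k(j),\pi(j))$. With $\Lambda=p^2K^{1/2}$ and $z_j$ as before, define the columns of $\Phi$ and $\Psi$ by

$$\phi_j=z_j\Lambda^{-\pi(j)}b_{k(j)},\qquad\psi_j=\Lambda^{\pi(j)}b_{k(j)} .$$

Given the placement, each $\omega_i$ with $i\in T$ is centred normal with variance at least one. Thus $\min_T|\omega_i|\geqslant1/p$ with high probability.

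Call $j$ exceptional if $k(j)=k(i)$ and $\pi(j)\geqslant\pi(i)$ for some $i\in T$. Every other index has $|\omega_j|\leqslant\|z\|\|x\|/\Lambda$, which is less than $1/p$ with high probability. The number of exceptional indices is at most $\sum_T\{h-\pi(i)+1\}$. This sum has mean at most $L/(1+\delta)+s$. Since the positions are sampled without replacement, its variance is at most $sh^2=o(L^2)$. It is therefore at most $L$ with high probability. □

*Proof of Theorem 1.* Exact recovery requires $T\subseteq\mathcal M$. Theorem 2 with $L=n$, $c=1$ and $\sigma=0$ gives $1-\delta\leqslant(1+\delta)\Gamma_1+\Gamma_2$ for all large $p$. This proves (i).

Each hypothesis in (ii) and (iii) implies that $s=o(n)$. For (ii), use Theorem 3(a) and the almost sure invertibility of every $n\times n$ submatrix of a Gaussian matrix.

For the first assertion of (iii), use Theorem 3(c). For the second, use Theorem 3(c) at those $p$ for which $\Gamma_2>2$. At the remaining $p$, the assumption $s^3=o(p)$ gives $sn=o(p)$, and Theorem 3(b) applies for small $\delta$.

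In either case (A10) holds. Add to $\Phi$ an independent standard Gaussian matrix multiplied by $\iota_p>0$. For fixed $p$, the change in the scores tends to zero in probability as $\iota_p\to0$, uniformly over $\|x\|^2\leqslant K$. We can therefore choose $\iota_p$ so that, with high probability, no score changes by more than $p^{-3}/2$. The list still contains $T$, and every $n\times n$ submatrix is now almost surely invertible. □
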